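# Online Restless Bandits with Unobserved States: A Short Proof of a Corrected Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2023) state a Bayesian regret bound of $\tilde{\mathcal O}(\sqrt T)$ for TSEETC, a Thompson sampling algorithm for restless bandits with hidden states. Their theorem cannot be proved at full strength, because it is false as printed. TSEETC learns only from its exploration phases, and a fixed Dirichlet prior can force regret of order nearly $T^{3/4}$. Moreover, no algorithm attains the printed constants for every prior. We then let the posterior use all observed rewards, and prove the rate $\tilde{\mathcal O}(\sqrt T)$ for every prior under the original assumptions, with a higher power of the logarithm. The proof consists of four short lemmas about predicting the next reward. It never estimates a transition matrix or counts visits to a hidden state.

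## 1 Introduction

In a restless bandit with unobserved states, each of $N$ arms is a hidden Markov model that moves whether or not it is pulled. The agent sees only the rewards it collects. It competes with the best policy that knows the parameters but not the states.

Theorem 1 of Jiang et al. (2023) asserts that TSEETC has Bayesian regret

$$R_T\le 48C_1C_2S\sqrt{NT\log(NT)}+(\tau_1\Delta R+H+4C_1C_2SN)\sqrt T+C_1C_2. \tag{1}$$

Here $S$ is the number of states per arm, $\Delta R$ is the reward range, and $\tau_1$ is a fixed exploration length. For bounded rewards, their constants $C_1,C_2,H$ are polynomially bounded in $S$, $N$ and the reciprocals of the smallest transition and reward probabilities. All references to that paper are to its anonymous review version.

Their argument bounds the parameter error using pseudo-counts of hidden states. In their Appendix B.3.2, the count includes only exploration steps, but the summation leading to their equation (33) lets it grow at every visit. There are only $\mathcal O(\sqrt T)$ exploration steps, and this gap cannot be closed. Our contributions are as follows.

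**Counterexamples.** The printed algorithm violates both (1) and the rate $\tilde{\mathcal O}(\sqrt T)$ (Proposition 1). No other algorithm satisfies (1) for every prior (Proposition 2).

**Algorithmic correction.** We condition the posterior on the whole history. The episodes, exploration phases and planning oracle are unchanged.

**Regret analysis.** The corrected algorithm has regret $\tilde{\mathcal O}(\sqrt T)$ (Theorem 1). A posterior sample predicts the past well, and prediction errors essentially lie in a space of polylogarithmic dimension. A determinant argument then bounds the future errors. We use none of the lemmas of Jiang et al.

## 2 Related Work

**Unknown parameters.** Lemma 1 below is the usual posterior sampling decomposition (Osband et al., 2013; Ouyang et al., 2017), which Jiang et al. also use. Lemma 2 combines the Hellinger affinity method (Zhang, 2006) with the maximum-likelihood sum of Shtarkov (1987). The passage from past to future errors follows Russo & Van Roy (2013), and Lemma 4 is a form of the determinant argument of Abbasi-Yadkori et al. (2011).

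**Unknown states.** The closest proofs are those of Liu et al. (2022) and Tang et al. (2023) for episodic partially observable Markov decision processes (POMDPs). They also turn a likelihood bound into a regret bound, but either assume that observations reveal the state or pay exponentially in the episode length. For average reward, Jahromi et al. (2022) obtain $\tilde{\mathcal O}(T^{2/3})$ by assuming accurate estimators, and Russo et al. (2025) obtain $\tilde{\mathcal O}(\sqrt T)$ under observability conditions.

Lemma 3 is what lets us avoid such conditions. Its filter-forgetting step is classical (Cappé et al., 2005), and it is related in spirit to the analyticity results of Han & Marcus (2006). We do not know an earlier use of its dimension count in regret analysis.

Proposition 2 combines the costly-information mechanism of Chen et al. (2023), the encoding of parities in hidden Markov models (Mossel & Roch, 2005), and the averaging argument of Auer et al. (2002).

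## 3 Problem Setting

Arm $i\in[N]$ has $S$ states, a known initial law $h_i$, a transition matrix $P^i$, and a reward law $R^i(\cdot\mid s)$ on a finite set $\mathcal R$ with $|\mathcal R|\ge2$. Put $\Delta R=\max\mathcal R-\min\mathcal R$. At time $t$ the agent knows $\mathcal H_t=(a_1,r_1,\dots,a_{t-1},r_{t-1})$, pulls arm $a_t$, and receives $r_t\sim R^{a_t}(\cdot\mid s_t^{a_t})$. All arms then move independently.

Write $\theta^i=(P^i,R^i)$ and $\theta=(\theta^1,\dots,\theta^N)$. Each $\theta^i$ has $d=S^2+S|\mathcal R|$ entries.

**Assumption 1.** *Every transition probability is at least $\epsilon_1>0$.*

**Assumption 2.** *Every reward probability is at least $\epsilon_2>0$.*

Let $\Theta$ be the compact set of such parameters, and put $\epsilon=\min(\epsilon_1,\epsilon_2)$. The true parameter $\theta^*$ has a known prior $Q$ on $\Theta$.

As in Jiang et al., the oracle and the constant $H$ are defined through the Bellman equation on beliefs (see Xiong et al., 2022):

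$$J(\theta)+v(b,\theta)=\max_a\sum_r \mathbb P(r\mid b,a,\theta)\,\big[r+v(b'_{a,r},\theta)\big]. \tag{2}$$

Here $J(\theta)$ is the optimal average reward, $b'_{a,r}$ is the updated belief, and $H$ bounds the span of every $v(\cdot,\theta)$. The oracle returns a measurable maximizer $\pi_\theta(b)$. The Bayesian regret is

$$R_T=\mathbb E\sum_{t=1}^T\big(J(\theta^*)-r_t\big).$$

## 4 The TSEETC Algorithm

### 4.1 Beliefs and Predictions

For a parameter $\theta$, let $M_t^i(s,s')=R^i(r_t\mid s)P^i(s'\mid s)$ if $a_t=i$, and $M_t^i(s,s')=P^i(s'\mid s)$ otherwise. The beliefs $b_t(\theta)=(b^1_t,\dots,b^N_t)$ and the prediction of $r_t$ are

$$b_t^i\propto h_iM_1^i\cdots M_{t-1}^i,\qquad p_t^\theta(r)=\sum_s b_t^{a_t}(s)R^{a_t}(r\mid s).$$

They are defined along the realized history for every $\theta\in\Theta$.

### 4.2 Posterior Distribution

Jiang et al. give each probability vector a Dirichlet prior, mapped affinely onto the vectors allowed by Assumptions 1 and 2. They update it with the rewards and beliefs of the exploration phases only. We call their algorithm *printed TSEETC*.

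*Full-history TSEETC* instead uses the posterior given $\mathcal H_t$:

$$Q_t(d\theta)\propto Q(d\theta)\prod_{j<t}p_j^\theta(r_j).$$

This is the conditioning that appears in their posterior sampling identity (their Lemma 13).

### 4.3 The Algorithm

Episode $k$ has length $\lceil(\sqrt T+1)/2\rceil+k-1$ and proceeds as follows.

1. Pull the arms in round-robin fashion for $\tau_1$ steps.
2. Draw $\theta_k$ from the posterior, and recompute the beliefs under $\theta_k$.
3. Play $a_t=\pi_{\theta_k}(b_t(\theta_k))$ until the episode ends.

At most $\lceil\sqrt T\rceil\le2\sqrt T$ episodes begin by time $T$, and each has length at most $3\sqrt T$. Number the nonempty exploitation phases $I_1,\dots,I_K\subseteq[T]$, and let $t_k=\min I_k$. These intervals are deterministic. The full-history algorithm draws $\theta_k\sim Q_{t_k}$.

## 5 Performance Analysis

### 5.1 Regret Bound and Discussions

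For $T\ge2$, define

$$m=\Big\lceil\frac{\log T}{\epsilon_1}\Big\rceil,\quad n=2m+1,\quad D=N\Big[(n+1)\Big(1+n\log\frac1\epsilon\Big)\Big]^d,\quad \Gamma=D\log(T+1).$$

**Theorem 1.** *Under Assumptions 1 and 2, for every prior $Q$ and every $\tau_1\ge0$, full-history TSEETC satisfies*

$$R_T\le 2(\tau_1\Delta R+H)\sqrt T+6|\mathcal R|(\Delta R+H)\,\Gamma\sqrt T .$$

*With the other parameters fixed, $R_T=\mathcal O(\sqrt T\log^{2d+1}T)=\tilde{\mathcal O}(\sqrt T)$.*

The next two results show that both the algorithm and the bound had to change.

**Proposition 1.** *Fix $\tau_1\geq 2$. Let $N=S=2$ and $\mathcal R=\{0,1\}$, and let all initial and transition probabilities equal $\epsilon_1=1/2$. Let $R^i(1\mid s)=\frac14+\frac12X_{i,s}$ with independent $X_{i,s}\sim\mathrm{Beta}(a,a)$, so that $\epsilon_2=1/4$. Printed TSEETC has*

$$R_T=\Omega(T^{3/4-a})\ \text{ if }0<a<\tfrac14,\qquad R_T=\Omega(\sqrt T\log T)\ \text{ if }a=1 .$$

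In this example the right side of (1) is $\mathcal O(\sqrt{T\log T})$. Thus (1) fails even for the uniform prior.

**Proposition 2.** *For every sufficiently large $T$, there is a prior with $N=2$, eight rewards in $[0,1]$, and $S,1/\epsilon_1,1/\epsilon_2=\mathcal O(\log^4T)$, under which every algorithm has $R_T=\Omega(T^{3/5}/\log^4T)$.*

For these instances the right side of (1) is $\sqrt T\log^{\mathcal O(1)}T$.

**Remark 1.** Theorem 1 recovers the advertised rate, but has $\log^{2d+1}T$ where (1) has $\sqrt{\log T}$. Proposition 2 rules out a fixed power of $\log T$ combined with polynomial constants. It does not rule out $C\sqrt{T\log T}$ with a larger $C$. Its prior is not Dirichlet, so we also leave open whether the full-history algorithm satisfies (1) for Dirichlet priors.

### 5.2 Proof Sketch

The proof tracks one quantity, the prediction error

$$\delta_t(\theta)=\tfrac12\sum_r\big|p_t^\theta(r)-p_t^{\theta^*}(r)\big|.$$

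The Bellman equation bounds the regret by the errors that each sample makes after it is drawn.

**Lemma 1.** $\displaystyle R_T\le2(\tau_1\Delta R+H)\sqrt T+(\Delta R+H)\,\mathbb E\sum_k\sum_{t\in I_k}\delta_t(\theta_k).$

Bayes' rule bounds the errors that it makes on the earlier history.

**Lemma 2.** *Let $B=\max_k\sum_{t<t_k}\delta_t(\theta_k)^2$. Then $\mathbb EB\le(2Nd+4)\log T$.*

Up to bounded factors and a negligible remainder, all error sequences lie in one small linear space.

**Lemma 3.** *Fix the history, $\theta^*$, and $r\in\mathcal R$, and put $f^\theta(t)=p_t^\theta(r)-p_t^{\theta^*}(r)$. There are vectors $g^\theta\in[-1,1]^T$, $\theta\in\Theta$, whose span has dimension at most $D$, such that for all $t$*

$$|g^\theta(t)|\le|f^\theta(t)|+1/T,\qquad |f^\theta(t)|\le e\,|g^\theta(t)|+1/T .$$

In such a space, small past errors force small future errors in total.

**Lemma 4.** *Suppose $g_1,\dots,g_K\in[-1,1]^T$ span a space of dimension at most $D$, and $\sum_{t<t_k}g_k(t)^2\le\beta$ for every $k$. Then*

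$$\sum_k\sum_{t\in I_k}|g_k(t)|\le3\Gamma\sqrt T+\sqrt{2(\beta+1)\Gamma T}.$$

Appendix A proves the four lemmas and combines them. Appendix B, which Theorem 1 does not use, proves the two propositions.

## 6 Conclusion

The printed regret theorem for TSEETC is false, but its rate $\tilde{\mathcal O}(\sqrt T)$ has a short proof once the posterior uses every reward. The proof needs neither identifiability nor forced exploration.

Jiang et al. also ask about action-dependent transitions. If each arm has separate pulled and unpulled transition matrices satisfying Assumption 1, and (2) holds, the same proof applies with $d=2S^2+S|\mathcal R|$. Only the definition of $M_t^i$ changes.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

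O. Cappé, E. Moulines, and T. Rydén. *Inference in Hidden Markov Models*. Springer, 2005.

F. Chen, H. Wang, C. Xiong, S. Mei, and Y. Bai. Lower bounds for learning in revealing POMDPs. arXiv:2302.01333, 2023.

G. Han and B. Marcus. Analyticity of entropy rate of hidden Markov chains. *IEEE Transactions on Information Theory*, 52(12), 2006.

M. Jafarnia Jahromi, R. Jain, and A. Nayyar. Online learning for unknown partially observable MDPs. *AISTATS*, 2022.

B. Jiang, B. Jiang, J. Li, T. Lin, X. Wang, and C. Zhou. Online restless bandits with unobserved states. *ICML*, PMLR 202:15041–15066, 2023.

Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.

I. Osband, D. Russo, and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*, 2013.

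Y. Ouyang, M. Gagrani, A. Nayyar, and R. Jain. Learning unknown Markov decision processes: A Thompson sampling approach. *NeurIPS*, 2017.

A. Russo, A. M. Metelli, and M. Restelli. Spectral learning for infinite-horizon average-reward POMDPs. *NeurIPS*, 2025.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

D. Tang, D. Ye, R. Jain, A. Nayyar, and P. Nuzzo. Posterior sampling-based online learning for episodic POMDPs. arXiv:2310.10107, 2023.

Y. Xiong, N. Chen, X. Gao, and X. Zhou. Sublinear regret for learning POMDPs. *Production and Operations Management*, 31(9), 2022.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5), 2006.

## A Proof of Theorem 1

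The agent's internal randomness affects the history only through its actions. Given $\mathcal H_t$, it is therefore independent of $\theta^*$ and of the hidden states. This has two consequences:

- Given $\theta^*$, $\mathcal H_t$, $a_t$ and the samples drawn so far, $r_t$ has law $p_t^{\theta^*}$.
- The conditional law $\alpha_t(\cdot\mid\mathcal H_t)$ of $a_t$ does not depend on $\theta^*$.

### A.1 From Regret to Prediction Error

*Proof of Lemma 1.* Exploration costs at most $2\tau_1\Delta R\sqrt T$.

For $t\in I_k$, write $v_t=v(b_t(\theta_k),\theta_k)$. The action $a_t$ attains the maximum in (2) for $\theta_k$. The bracket in (2) has range at most $\Delta R+H$, so replacing $p_t^{\theta_k}$ by $p_t^{\theta^*}$ changes its mean by at most $(\Delta R+H)\delta_t(\theta_k)$. Hence

$$\mathbb E[J(\theta_k)-r_t]\le\mathbb E[v_{t+1}-v_t]+(\Delta R+H)\,\mathbb E\,\delta_t(\theta_k).$$

The sample $\theta_k$ has marginal law $Q$, so $\mathbb EJ(\theta_k)=\mathbb EJ(\theta^*)$. The differences $v_{t+1}-v_t$ telescope to at most $H$ on each $I_k$, and $K\le2\sqrt T$. □

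### A.2 Bound the Past Errors

*Proof of Lemma 2.* Fix $k$ and put $B_k=\sum_{t<t_k}\delta_t(\theta_k)^2$. Under parameter $\theta$, the history $\mathcal H_{t_k}$ takes the value $x$ with probability

$$\mathbb P_\theta(x)=\prod_{t<t_k}\alpha_t(a_t\mid\mathcal H_t)\,p_t^\theta(r_t).$$

With $\bar{\mathbb P}=\int\mathbb P_\theta\,Q(d\theta)$, the joint law of $(\theta^*,\theta_k,\mathcal H_{t_k})$ is $Q(d\theta)Q(d\theta')\,\mathbb P_\theta(x)\mathbb P_{\theta'}(x)/\bar{\mathbb P}(x)$. Let $Z=\sqrt{\mathbb P_{\theta^*}\mathbb P_{\theta_k}}/\bar{\mathbb P}$, evaluated at $\mathcal H_{t_k}$. Then

$$\mathbb E\big[e^{B_k/2}/Z\big]=\iint\sum_x\prod_{t<t_k}\Big[\alpha_t(a_t\mid\mathcal H_t)\sqrt{p_t^\theta(r_t)p_t^{\theta'}(r_t)}\;e^{\mathrm{TV}(p_t^\theta,p_t^{\theta'})^2/2}\Big]Q(d\theta)Q(d\theta')\le1 .$$

For the inequality, sum out the rewards and actions from last to first, using $\sum_r\sqrt{p(r)q(r)}\le\sqrt{1-\mathrm{TV}(p,q)^2}\le e^{-\mathrm{TV}(p,q)^2/2}$.

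Next we bound $\mathbb EZ$. Summing over hidden paths gives $\mathbb P_\theta(x)=\sum_\nu c_\nu(x)\theta^\nu$, where $c_\nu(x)\ge0$ and the exponent vector $\nu$ ranges over $\{0,\dots,T-1\}^{Nd}$. Let $\vartheta_\nu$ maximize the monomial $\theta^\nu$ on $\Theta$. Then $c_\nu(x)\theta^\nu\le\mathbb P_{\vartheta_\nu}(x)$, so

$$\mathbb EZ\le\sum_x\max_\theta\mathbb P_\theta(x)\le\sum_\nu\sum_x\mathbb P_{\vartheta_\nu}(x)=T^{Nd}.$$

Cauchy–Schwarz now gives $\mathbb Ee^{B_k/4}\le T^{Nd/2}$. By Jensen's inequality and $K\le T$,

$$\mathbb EB\le4\log\sum_k\mathbb Ee^{B_k/4}\le(2Nd+4)\log T.\qquad\square$$

### A.3 Bound the Dimension

*Proof of Lemma 3.* Fix $t$. Put $i=a_t$ and $t'=\max(1,t-m)$, and write $M_j=M_j^i$. Restarting the belief of arm $i$ from $h_i$ at time $t'$ gives the prediction $F_t/G_t$ for the reward $r$, where

$$F_t=h_iM_{t'}\cdots M_{t-1}R^i(r\mid\cdot),\qquad G_t=h_iM_{t'}\cdots M_{t-1}\mathbf 1 .$$

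Both are polynomials in $\theta^i$ of degree at most $n$, with nonnegative coefficients.

**Restarting changes little.** We claim that

$$\big|F_t/G_t-p_t^\theta(r)\big|\le1/T. \tag{3}$$

If $t'=1$, the difference is zero. Otherwise let $\psi_j=M_j\cdots M_{t-1}\mathbf 1$, with $\psi_t=\mathbf 1$, and define stochastic matrices

$$\tilde P_j(s,s')=\frac{M_j(s,s')\psi_{j+1}(s')}{\psi_j(s)}=\frac{P^i(s'\mid s)\psi_{j+1}(s')}{\sum_{s''}P^i(s''\mid s)\psi_{j+1}(s'')}\ge\epsilon_1\frac{\psi_{j+1}(s')}{\|\psi_{j+1}\|_1}.$$

All rows of $\tilde P_j$ share a component of mass $\epsilon_1$, so $\tilde P_j$ contracts total variation by the factor $1-\epsilon_1$. A belief $b$ at time $t'$ is updated to $\mu\tilde P_{t'}\cdots\tilde P_{t-1}$ at time $t$, where $\mu(s)\propto b(s)\psi_{t'}(s)$. Any two starting beliefs therefore end within $(1-\epsilon_1)^m\le1/T$ of each other. This proves (3).

**Clearing the denominator.** Partition the single-arm parameters into cells according to the values $\lfloor n\log(1/x)\rfloor$ of their $d$ entries $x\in[\epsilon,1]$. There are at most $(1+n\log(1/\epsilon))^d$ cells. Within a cell each entry varies by a factor of at most $e^{1/n}$, so $G_t$ varies by a factor of at most $e$. With $C$ the cell of $\theta^i$, define

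$$g^\theta(t)=\frac{F_t(\theta^i)-p_t^{\theta^*}(r)\,G_t(\theta^i)}{\sup_C G_t}.$$

This equals $F_t/G_t-p_t^{\theta^*}(r)$ times a number in $[1/e,1]$. Thus $|g^\theta(t)|\le1$, and (3) gives both inequalities of the lemma.

For a fixed arm $i$ and cell $C$, the vector $(g^\theta(t)\mathbb 1\{a_t=i\})_{t\le T}$ is a polynomial in $\theta^i\in C$ with at most $(n+1)^d$ coefficients, each a vector in $\mathbb R^T$. Over all arms and cells there are at most $D$ such coefficients, and their span contains every $g^\theta$. □

### A.4 Bound the Future Errors

*Proof of Lemma 4.* Put $t_{K+1}=T+1$. On the span of the $g_k$, with the Euclidean inner product, consider the quadratic forms

$$V_k(g)=\frac1T\sum_{t\le T}g(t)^2+\sum_{t<t_k}g(t)^2 .$$

They satisfy $\frac1T\mathrm{Id}\preceq V_1\preceq\dots\preceq V_{K+1}=\frac{T+1}T\mathrm{Id}$. The numbers $\gamma_k=\log(\det V_{k+1}/\det V_k)$ are therefore nonnegative and sum to at most $\Gamma$.

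At most $\Gamma$ phases have $\gamma_k>1$, and together they contribute at most $3\Gamma\sqrt T$.

Suppose $\gamma_k\le1$. The eigenvalues of $V_{k+1}$ relative to $V_k$ are at least $1$ and have product $e^{\gamma_k}$, so $V_{k+1}\preceq e^{\gamma_k}V_k$. Hence

$$\sum_{t\in I_k}g_k(t)^2\le V_{k+1}(g_k)-V_k(g_k)\le(e^{\gamma_k}-1)V_k(g_k)\le2\gamma_k(\beta+1).$$

By Cauchy–Schwarz, these phases contribute at most $\sqrt{2(\beta+1)\Gamma T}$. □

### A.5 The Total Regret

Fix $r\in\mathcal R$ and take $g_k=g^{\theta_k}$ from Lemma 3. Since $|f^\theta(t)|\le\delta_t(\theta)\le1$, Lemma 4 applies on every sample path with $\beta=B+3$. Since $n,d\ge3$, we have $D\ge4^dN\ge20Nd$, so Lemma 2 gives $2(\mathbb EB+4)\le\Gamma$. By Lemmas 3 and 4 and Jensen's inequality,

$$\mathbb E\sum_k\sum_{t\in I_k}|f^{\theta_k}(t)|\le1+e\Big(3\Gamma\sqrt T+\sqrt{2(\mathbb EB+4)\Gamma T}\Big)\le12\,\Gamma\sqrt T .$$

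Summing over $r$ and halving gives $\mathbb E\sum_k\sum_{t\in I_k}\delta_t(\theta_k)\le6|\mathcal R|\Gamma\sqrt T$. Lemma 1 completes the proof of Theorem 1. □

## B Counterexamples to the Printed Bound

### B.1 Proof of Proposition 1

Arm $i$ gives independent Bernoulli rewards with mean $\mu_i=(1+X_{i,1}+X_{i,2})/4\in[\frac14,\frac34]$. Thus $J(\theta^*)=\max_i\mu_i$, and every step has nonnegative expected regret.

All beliefs are uniform at all times. Printed TSEETC therefore pulls one arm throughout $I_k$, chosen from $k\tau_1$ exploration rewards and independent randomness. We use nothing else about its posterior update.

Let $\Delta=|\mu_1-\mu_2|$ and $\eta_k=1/(4\sqrt{k\tau_1})$. Swapping the two arms' parameters changes the law of the exploration rewards by a Kullback–Leibler divergence of at most $\frac{16}3k\tau_1\Delta^2$. If $\Delta\le\eta_k$, Pinsker's inequality bounds the total variation by $1/2$. When $0<\Delta\le\eta_k$, the probabilities of choosing the worse arm before and after the swap therefore sum to at least $1/2$.

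The prior is invariant under the swap. For large $T$, every $k\le\sqrt T/3$ has $|I_k|\ge\sqrt T/4$. Hence

$$R_T\ge\frac{\sqrt T}{16}\sum_{k\le\sqrt T/3}\mathbb E\big[\Delta\,\mathbb 1\{\Delta\le\eta_k\}\big].$$

Consider the event that both $X_{1,s}\in[\eta_k,2\eta_k]$ and both $X_{2,s}\in[0,\eta_k/2]$. It has probability $\Omega(\eta_k^{4a})$ and implies $\eta_k/4\le\Delta\le\eta_k$. Each summand is therefore $\Omega(T^{-1/4-a})$, which proves the first claim.

If $a=1$, then $\mu_1-\mu_2$ has a continuous density that is positive at zero. The $k$-th summand is then $\Omega(\eta_k^2)=\Omega(1/k)$, which proves the second claim. □

### B.2 Proof of Proposition 2

The instance hides a weak parity in one of exponentially many observation patterns, and makes it costly to observe many patterns at once.

**The instance.** Put $w=\lceil2\log T\rceil$, $\ell=w(w+1)$, $\kappa=1-1/w$ and $\lambda=T^{-2/5}$. A *key* $U$ contains one element from each pair $\{jw,jw+1\}$, $j\in[w]$. Arm 1 is the product of two independent hidden chains, both started uniformly.

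The first chain has states $(\tilde u,\tilde\sigma)\in\{\pm1\}^2$. At each step $\tilde u_t$ is a fresh fair sign, and $\tilde\sigma_t$ is $\tilde u_{t-1}$ flipped with probability $1/4$. The output $(u_t,\sigma_t)$ is the state with each coordinate flipped independently with probability $1/4$. The pairs $(u_{t-1},\sigma_t)$ are independent, have fair marginals, and satisfy $\mathbb E[\sigma_t\mid u_{t-1}]=u_{t-1}/8$.

The second chain has states $(j,\xi,\zeta)\in[\ell]\times\{\pm1\}^2$. It outputs a sign $y$ with mean $\kappa\zeta$ if $j<\ell$, and with mean $\lambda\xi$ if $j=\ell$. With probability $1/\ell$ it then resets to a uniform state. Otherwise it moves as follows:

- $\xi$ becomes $\xi\zeta$ if $j\in U$, becomes $1$ if $j=\ell$, and is unchanged for other $j$;
- the counter $j$ advances cyclically, and $\zeta$ is redrawn as a fair sign.

Arm 1 pays $8\sigma_t-u_t^++y_t$, where $x^+=\max(x,0)$. Its eight possible values determine $(u_t,\sigma_t,y_t)$. Arm 2 has uniform transitions and, in every state, one fixed mean-zero law with full support on these values. Rescaling the rewards to $[0,1]$ changes regret by a constant factor. We have $S=16\ell$, $1/\epsilon_1=\mathcal O(\ell^2)$ and $1/\epsilon_2=\mathcal O(w)$.

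Call this model $\theta_U$. Let $\theta_0$ have an arbitrary key and $0$ in place of $\lambda$, so that its $y_t$ are independent fair signs. The prior gives mass $1/2$ to $\theta_0$ and spreads the rest uniformly over the $\theta_U$.

**The reward.** Let $A_t=\mathbb 1\{a_t=1\}$, $z_1=0$ and $z_{t+1}=A_tu_t$. Put $c_t=z_t^+-A_tz_t\in\{0,1\}$. Thus $c_t=1$ when the agent leaves arm 1 just after seeing $u=1$, or stays just after seeing $u=-1$. Since $\mathbb E[8A_t\sigma_t]=\mathbb E[A_tz_t]$ and $A_tu_t^+=z_{t+1}^+$, every policy satisfies, at every horizon $T'$,

$$\mathbb E\sum_{t\le T'}r_t=\mathbb E\sum_{t\le T'}A_ty_t-\mathbb E\sum_{t\le T'}c_t-\mathbb Ez_{T'+1}^+ . \tag{4}$$

Call the counter values and reset times the *clock*. For $t>\ell$, let $E_t$ be the event that the counter equals $\ell$ at time $t-\ell$ and no reset occurs in the next $\ell$ transitions. Then $\mathbb P(E_t)=\ell^{-1}(1-1/\ell)^\ell\ge1/(4\ell)$. Put $\chi_t=\prod_{j\in U}y_{t-\ell+j}$. Under $\theta_U$,

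$$\mathbb E[y_t\mid\text{clock},y_1,\dots,y_{t-1}]=\lambda\kappa^w\chi_t\mathbb 1_{E_t}, \tag{5}$$

with right side zero for $t\le\ell$. Indeed, on $E_t$ the sign $\xi_t$ is the product of the signs $\zeta_s$ with $s\in t-\ell+U$. These are conditionally independent with means $\kappa y_s$. Off $E_t$, the mean of $y_t$ contains an independent fair factor.

Given a clock in $E_t$, the signs $y_{t-\ell+1},\dots,y_{t-1}$ are fair and independent of one another and of earlier outputs. Any unobserved factor of $\chi_t$ therefore averages to zero. Put $W_t^U=\prod_{j\in U}A_{t-\ell+j}$ for $t>\ell$, and $W_t^U=0$ otherwise. Then

$$\big|\mathbb E_U[y_t\mid\mathcal H_t,a_t]\big|\le\lambda W_t^U . \tag{6}$$

**The value of knowing the key.** We show that $J(\theta_U)\ge\lambda/(64\ell^2)$. Consider the policy that keeps $c_t=0$ and, when $z_t=0$, pulls arm 1 in exactly these cases:

- $t\in U+\ell\mathbb Z$;
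- $t\in\ell\mathbb Z$, $W_t^U=1$ and $\chi_t=1$.

Its actions depend only on the $u_s$ and on the $y_s$ with $s\in U+\ell\mathbb Z$. Modulo $\ell$, the set $U$ has a unique largest gap, so no nontrivial shift preserves it. For $t\notin\ell\mathbb Z$, some factor of $\chi_t$ is therefore unused by the policy, and (5) gives $\mathbb E[A_ty_t]=0$.

Now let $t>\ell$ be a multiple of $\ell$. Condition on a clock in $E_t$, on all the $u_s$, and on $y_1,\dots,y_{t-\ell}$. Then $\chi_t$ is fair, and $A_t$ is either constant or equal to $\mathbb 1\{\chi_t=1\}$. The latter holds if $z_s=0$ at all $w+1$ target times $s\in t-\ell+(U\cup\{\ell\})$.

Let $s'$ be the target before $s$, taking $s'=t-\ell$ for the first. Then $s-s'\ge w-1$, and $z_s=0$ whenever $u_i=-1$ for some $i\in[s',s-2]$. This happens for every target with probability at least $1-(w+1)2^{2-w}\ge1/2$, independently of the clock. Since $\kappa^w\ge1/4$, (5) gives $\mathbb E[A_ty_t]\ge\lambda/(64\ell)$. By (4), the policy has average reward at least $\lambda/(64\ell^2)$, and by (2) so does the optimal policy.

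**The cost of learning the key.** Fix any algorithm, and let

$$V=\mathbb E_0\sum_{t\le T}c_t,\qquad \bar W=2^{-w}\sum_U\mathbb E_0\sum_{t\le T}W_t^U .$$

For $t>\ell$ and $s_j=t-\ell+jw$, pulling arm 1 at both $s_j$ and $s_j+1$ requires $u_{s_j}=1$ or $c_{s_j+1}=1$. Hence

$$2^{-w}\sum_UW_t^U=\prod_{j=1}^w\frac{A_{s_j}+A_{s_j+1}}2\le\prod_{j=1}^w\frac{1+u_{s_j}^+}2+\sum_{j=1}^wc_{s_j+1}.$$

It follows that $\bar W\le(3/4)^wT+wV\le\lambda T+wV$.

Arm 2 guarantees $J\ge0$ in every model. By (4) and (6), the regret is at least $V$ under $\theta_0$ and at least $-\lambda T$ under each $\theta_U$. If $V>3\lambda T$, then $R_T\ge\lambda T$ and we are done.

Otherwise $\bar W\le4w\lambda T$. The divergence from a fair sign to a sign with mean $x$ is at most $x^2$ when $|x|\le1/2$. The chain rule and (6) therefore give

$$\mathrm{KL}(\mathbb P_0\Vert\mathbb P_U)\le\lambda^2\,\mathbb E_0\sum_{t\le T}W_t^U .$$

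By (4), (6), Pinsker's inequality and Jensen's inequality, the expected total reward averaged over keys is at most

$$\lambda\,2^{-w}\sum_U\mathbb E_U\sum_{t\le T}W_t^U\le\lambda\Big(\bar W+T\lambda\sqrt{\bar W}\Big)=\lambda T\cdot\mathcal O\big(wT^{-1/10}\big).$$

For large $T$ this is below $\lambda T/(128\ell^2)$, while $TJ(\theta_U)\ge\lambda T/(64\ell^2)$. Consequently

$$R_T\ge\frac{\lambda T}{256\,\ell^2}=\Omega\Big(\frac{T^{3/5}}{\log^4T}\Big).\qquad\square$$
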